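# Sharp Error Bounds for the Reconstruction of Sparse, Spatially Correlated Curves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each curve in a spatial sample is observed at only a few random times, the SPACE method of Liu, Ray and Hooker fills the gaps by borrowing from neighboring curves. This paper determines how accurate the result is. Give each principal component a band of spatial frequencies. Call the bands feasible if any $j$ of them have total volume at most $\mathbb E\min(n,j)$, where $n$ is the number of observations on a curve. Under every stationary design, the mean squared error is at least of the order of a noise term plus the variance left outside the best feasible bands. We prove that, in spatial dimension two or more, independent random sampling achieves the corresponding upper bound for all compact, strictly feasible bands. On a lattice the bands must not wrap around the frequency torus. The constant depends on neither the spectral densities nor the noise level. Thus an oversampling factor arbitrarily close to one suffices, although the sites or times are not chosen in any way. The statement is false in dimension one. For anisotropic Matérn scores we obtain the exact leading term of the logarithmic improvement of SPACE over curve-by-curve reconstruction.

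## 1 Introduction

Functional data are often recorded sparsely, each curve being seen with error at a handful of irregular times. The usual remedy is to expand the curves in functional principal components (fPCs) and predict the scores. The PACE method of Yao, Müller and Wang (2005) predicts the scores of a curve from the data on that curve. If there are fewer observations than components, this leaves an error that no sample size removes.

Liu, Ray and Hooker (2014) proposed SPACE, in which each fPC score is a spatial random field and all curves are predicted jointly. They measured the gain by $\mathrm{IP}=\log(\mathrm{Err}_{\rm PACE}/\mathrm{Err}_{\rm SPACE})$ and found in simulations that it grows with the spatial correlation. Their theory treats estimation of the model, as does the work of Hörmann and Kokoszka (2013), Zhang and Li (2022) and Dette and Hu (2026). It leaves open how large the reconstruction error is, and how much of a missing curve its neighbors can supply.

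The scalar version of this question has a long history. Micchelli and Wahba (1981) and Opper and Vivarelli (1999) gave spectral lower bounds for prediction error, and Sollich and Halees (2002) gave approximations. For a fixed finite smoothness, independent points give the optimal order, with constants that depend on the smoothness (Krieg and Sonnleitner, 2024). General least squares bounds for independent points require logarithmic oversampling (Cohen and Migliorati, 2017). Oversampling factors near one have been reached by selecting the points (Bartel, Schäfer and Ullrich, 2023; Chkifa and Dolbeault, 2024).

For band-limited functions the natural sampling density is the volume of the band (Landau, 1967). Seip and Ulanovskii (1997), Ghosh (2015) and Bufetov (2026) studied when a random set determines such a function. Uniqueness, however, gives no bound on the error. Bass and Gröchenig (2010) showed that the classical stability inequality fails almost surely for Poisson points of any intensity. Nordio, Chiasserini and Viterbo (2008) studied the mean squared error through moments, with a limit law as the dimension tends to infinity.

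In this paper we show that in dimension $d\ge2$ the failure of uniform stability costs only a constant factor in mean square, all the way down to the critical density. The main result, Theorem 2, bounds the error of SPACE for arbitrary spectral densities and noise levels. It matches a lower bound valid for every stationary design, up to the constant and an arbitrarily small loss of bandwidth. To our knowledge it is new even for a single score field observed at Poisson sites.

The proof rests on one observation. If a band-limited function is exponentially small, of order $e^{-CN}$, on the sample, then multiplying it by polynomials yields $N^d$ independent functions that are all small on the sample. This is a large deviation of volume order, with probability at most $Ce^{-cN^d}$. For $d\ge2$ that probability is small enough to pay for the error.

Several tools are borrowed. We count dimensions in the manner of Murray and von Neumann (see Lück, 2002) and use an inequality of Mahler (1962). Combining unique continuation with large deviations is familiar from random Schrödinger operators (Bourgain and Kenig, 2005). The preliminary uniqueness lemma combines a zero–one law with a dimension count, by analogy with the argument of Kudekar et al. (2017) for erasure codes.

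Section 2 sets out the model, and Section 3 defines the reconstruction error and the feasible bands. Section 4 states the error bounds. Section 5 applies them to Matérn scores, and Section 6 concludes. Proofs are in Appendices A–C.

## 2 Correlated Functional Data Model

### 2.1 Data Generating Process

The spatial index set $\mathbb S$ is either $\mathbb Z^d$ with counting measure or $\mathbb R^d$ with Lebesgue measure. Frequencies lie in $\mathbb F=\mathbb R^d/2\pi\mathbb Z^d$ or $\mathbb F=\mathbb R^d$, respectively. On $\mathbb F$, both $d\omega$ and the volume $|\cdot|$ denote Lebesgue measure divided by $(2\pi)^d$. Thus $h(x)=\int e^{i\omega\cdot x}\hat h(\omega)\,d\omega$ and $\|h\|=\|\hat h\|$ in $L^2$.

The curve at location $x\in\mathbb S$ is

$$X_x(t)=\mu(t)+\sum_{k=1}^K\xi_k(x)\phi_k(t),\qquad t\in[0,1].\tag{2.1}$$

The $\phi_k$ are orthonormal and bounded by $M$. The score fields are real, centered and mutually uncorrelated, with

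$$\operatorname{Cov}\{\xi_k(x),\xi_k(y)\}=\int e^{i\omega\cdot(x-y)}f_k(\omega)\,d\omega,\qquad \lambda_k=\int f_k\,d\omega .$$

The spectral densities $f_k$ are arbitrary, so the covariance need not be separable. At each site $s$ of a set $\mathcal P\subset\mathbb S$ we observe

$$Y_{sj}=X_s(T_{sj})+\epsilon_{sj},\qquad j=1,\dots,n_s.\tag{2.2}$$

The errors are centered, have variance $\sigma^2\ge0$, and are uncorrelated with each other and with the scores. Gaussianity is not assumed.

### 2.2 Sampling Design

The design consists of the sites, the counts $n_s$ and the times. It is independent of the scores and errors. Fix a nonnegative integer variable $n$ with $0<\mathbb En<\infty$.

A design is *stationary* if its law is invariant under translations of $\mathbb S$, it has one site per unit volume on average, and the count at a typical site is distributed as $n$. Such a design may be tailored to the model.

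The *independent design* has $\mathcal P=\mathbb Z^d$, or $\mathcal P$ a Poisson process of unit intensity in $\mathbb R^d$. Its counts are independent copies of $n$, and its times are independent draws from a density on $[0,1]$. With this design we assume:

**(G)** No nontrivial linear combination of $\phi_1,\dots,\phi_K$ vanishes on a set of positive measure.

Condition (G) holds whenever the eigenfunctions are real analytic.

## 3 Curve Reconstruction

### 3.1 Reconstruction Error

SPACE uses the best linear unbiased predictor of the scores. Given the design, the predictor $\sum a_{sj}\{Y_{sj}-\mu(T_{sj})\}$ of $\xi_k(0)$ has mean squared error

$$\sigma^2\sum_{s,j}|a_{sj}|^2+\sum_{l=1}^K\int\Big|\sum_{s,j}a_{sj}\phi_l(T_{sj})e^{i\omega\cdot s}-1_{\{l=k\}}\Big|^2f_l(\omega)\,d\omega.\tag{3.1}$$

Complex weights may be allowed, since taking real parts does not increase the error. Let $\mathrm{err}$ be the sum over $k$ of the infimum of (3.1) over finitely supported weights. This is the integrated squared error of the reconstructed curve, given the design. Put

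$$\mathrm{Err}=\mathbb E(\mathrm{err}).$$

Under the independent design on the lattice, $\mathrm{Err}$ is the limit of the expected average error over a growing box. For Poisson sites it is the error at an unobserved location, and the error at a typical site is no larger.

### 3.2 Feasible Bands

Write $\kappa(j)=\mathbb E\min(n,j)$. A vector $(b_1,\dots,b_K)$ of nonnegative numbers is *feasible* if

$$\sum_{k\in I}b_k\le\kappa(|I|)\qquad\text{for every nonempty }I\subset\{1,\dots,K\}.\tag{3.2}$$

It is *strictly feasible* if all these inequalities are strict. With exactly $m$ observations per curve, (3.2) says that each $b_k\le1$ and $\sum b_k\le m$.

For a family of bands $\Omega=(\Omega_1,\dots,\Omega_K)$ in $\mathbb F$, define the out-of-band variance and the noise term

$$\mathcal A(\Omega)=\sum_k\int_{\mathbb F\setminus\Omega_k}f_k\,d\omega,\qquad \mathcal N=\sum_k\int\min(f_k,\sigma^2)\,d\omega.$$

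For $0<\theta\le1$, let $\mathcal A_\theta$ be the infimum of $\mathcal A(\Omega)$ over measurable bands such that $(|\Omega_k|/\theta)_k$ is feasible.

A set in $\mathbb R^d$ *does not wrap* if it is disjoint from its translates by nonzero elements of $2\pi\mathbb Z^d$. We then identify it with its image in the torus. The family $\Omega$ is *admissible* if the $\Omega_k$ are compact subsets of $\mathbb R^d$ with strictly feasible volumes and, in the lattice case, none of them wraps.

## 4 Properties of the Reconstruction Error

We begin with the benchmark. It adapts the bounds of Micchelli and Wahba and of Opper and Vivarelli to several components.

**Theorem 1.** *For every $d\ge1$ and every stationary design,*

$$\mathrm{Err}\ge\max\Big\{\mathcal A_1,\ \frac{\mathcal N}{1+M^2\,\mathbb En}\Big\}.$$

The main result is the converse.

**Theorem 2.** *Assume the independent design and (G), and let $\Omega$ be admissible. There are $c,C>0$, depending only on $\Omega$, the eigenfunctions and the law of the design, such that the following hold for all $f_1,\dots,f_K$ and all $\sigma\ge0$.*

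*(a) For every $d\ge1$ and $u\ge1$,*

$$\mathbb P\big[\mathrm{err}>u\{\sigma^2+\mathcal A(\Omega)\}\big]\le C\exp\{-c(\log u)^d\}.$$

*(b) If $d\ge2$, then*

$$\mathrm{Err}\le C\{\mathcal N+\mathcal A(\Omega)\}.\tag{4.1}$$

For example, in the plane, if the scores are band-limited to admissible bands, the whole curve is recovered with mean squared error $O(\sigma^2)$. This can happen with one observation per curve and any number of components.

The threshold (3.2) cannot be relaxed. If the volumes are not feasible, $f_k=1_{\Omega_k}$ with $\Omega_k=-\Omega_k$, and $\sigma=0$, then the right side of (4.1) vanishes, while $\mathrm{Err}>0$ by Theorem 1.

The truncation at $K$ is not essential. Suppose (2.1) has further uncorrelated stationary components, with $\sup_t\sum_{k>K}\lambda_k\phi_k(t)^2\le\tau$. Then Theorem 2 holds with $\mathcal A(\Omega)+\tau$ in place of $\mathcal A(\Omega)$, as noted in Appendix C.

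For monotone spectra, a single constant serves the whole class.

**Corollary 1.** *Assume the independent design with Poisson sites, (G), and $d\ge2$. Fix $\theta<1$ and invertible matrices $D_1,\dots,D_K$. There are $c,C>0$ such that*

$$c(\mathcal N+\mathcal A_1)\le\mathrm{Err}\le C(\mathcal N+\mathcal A_\theta)$$

*for every $\sigma\ge0$ and all densities $f_k$ that are nonincreasing functions of $|D_k\omega|$.*

That $\theta$ may be close to one matters when the spectra decay quickly, because any fixed loss of bandwidth then changes the exponent of the error. For instance, take one score field in the plane with correlation $\exp(-|x|^2/2\ell^2)$, observed once at each Poisson site without noise. Here $\mathcal A_\theta=\lambda_1e^{-2\pi\theta\ell^2}$, so $\log\mathrm{Err}\sim-2\pi\ell^2$ as $\ell\to\infty$.

The next result shows that the restrictions in Theorem 2 are needed.

**Proposition 1.** *Take the independent design on the lattice, with $K=1$, $\phi_1=1$ and $\mathbb P(n=1)=p=1-\mathbb P(n=0)$. Let $0<b<p<1$ and $f_1=1_{\Omega_1}$.*

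*(a) If $d=1$ and $\Omega_1=[-\pi b,\pi b]$, then $\mathrm{Err}\ge\sigma^{2\gamma+o(1)}$ as $\sigma\to0$, where $\gamma=-\log(1-p)/(\pi b)$.*

*(b) The same bound holds for $d=2$ and the wrapping band $[-\pi b,\pi b]\times[-\pi,\pi]$.*

*(c) If $\Omega_1=[-\pi b,\pi b]^d$, then $\sup_{\sigma>0}\mathbb P(\mathrm{err}>u\sigma^2)\ge\exp\{-C(\log u)^d\}$ for large $u$.*

In all three cases the volume is strictly feasible and $\mathcal N+\mathcal A(\Omega)\le\sigma^2$. For $p=0.5$ and $b=0.3$ we have $\gamma<0.74$. Hence (4.1) fails on a transect and for wrapping bands. Part (c) shows that the power $d$ in Theorem 2(a) is optimal.

## 5 Matérn Class

Let $d=2$, and give the scores the anisotropic Matérn correlations used in SPACE. They have common smoothness $\nu$, ranges $\zeta_k$, and anisotropy matrices $B_k$ of determinant one. The planar spectral densities are

$$4\pi\nu\lambda_k\zeta_k^2\big(1+\zeta_k^2|B_k^{-T}\omega|^2\big)^{-\nu-1},\tag{5.1}$$

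and on the lattice $f_k$ is the periodization of (5.1).

The ellipse $\mathcal E_k(r)=\{\omega:\zeta_k^2|B_k^{-T}\omega|^2\le r\}$ has volume $r/(4\pi\zeta_k^2)$. The mass of (5.1) outside it is $\lambda_k(1+r)^{-\nu}$. These ellipses have feasible volumes exactly when $r$ is at most

$$r_*=4\pi\min_{I\ne\emptyset}\frac{\mathbb E\min(n,|I|)}{\sum_{k\in I}\zeta_k^{-2}}.\tag{5.2}$$

Below, $\nu$, $\sigma$ and the overall scale of the ranges may vary. The eigenfunctions, the design law, the $\lambda_k>0$, the $B_k$ and the ratios $\zeta_k/\zeta_1$ are fixed. The ellipses $\mathcal E_k(r_*)$ are then fixed too.

**Theorem 3.** *Assume the independent design and (G). On the lattice, assume that no $\mathcal E_k(r_*)$ wraps. For each $\theta\in(0,1)$ there are $c,C>0$ such that, whenever $\nu\ge1/2$ and $\nu r_*\ge1$,*

$$c\{\mathcal N+(1+r_*)^{-\nu}\}\le\mathrm{Err}\le C\{\mathcal N+(1+\theta r_*)^{-\nu}\}.\tag{5.3}$$

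*The lower bound holds for every stationary design. On the lattice, if $\mathbb P(n<K)>0$ and $\nu\ge1/2$, then*

$$\mathrm{IP}=(1+o(1))\min\{\nu\log(1+r_*),\ \log(1/\mathcal N)\}\tag{5.4}$$

*as the minimum tends to infinity.*

Consider a separable isotropic model with $m<\pi K/4$ noiseless observations per curve. The ellipses do not wrap, and (5.4) becomes

$$\mathrm{IP}\sim\nu\log\Big(1+\frac{4\pi m\zeta^2}{K}\Big).$$

More generally, for noiseless data the leading term does not involve the eigenfunctions, the eigenvalues or the anisotropy. No stationary choice of observation times improves it.

## 6 Conclusion

In two or more spatial dimensions, each observation per curve pays for one unit of spatial bandwidth, subject only to (3.2). Independent sampling comes arbitrarily close to this limit at the price of a constant factor in mean squared error. On a transect it can fail to do so, because long gaps are too frequent.

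The results concern the predictor with known model components, and we have not bounded the additional error from estimating them. The constant in Theorem 2 comes from a limiting argument and is not explicit. Its growth as the bands approach the boundary of (3.2) is unknown, as is the exact error in dimension one.

# Appendix

## A Dimension Counts and Proof of Theorem 1

Let $Q=\mathbb S\cap[0,1)^d$, and call the sets $z+Q$, $z\in\mathbb Z^d$, *cells*. We use the Hilbert spaces $\mathcal H=L^2(\mathbb S;\mathbb C^K)$ and $\mathcal D=\bigoplus_{s\in\mathcal P}\mathbb C^{n_s}$. In either space, $\mathbf 1_z$ denotes restriction to the cell $z+Q$. Put

$$\mathcal B(\Omega)=\{h\in\mathcal H:\hat h_k=0\text{ off }\Omega_k\text{ for all }k\},\qquad \Omega^\delta=(\Omega_k+[-\delta,\delta]^d)_k.$$

By compactness, strict feasibility and admissibility pass from compact $\Omega$ to $\Omega^\delta$ for small $\delta$.

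Let $\Phi_s$ be the $n_s\times K$ matrix with entries $\phi_k(T_{sj})$. Define the sampling operator by

$$(Ah)_s=w_s\Phi_sh(s),\qquad w_s=\Big(1+\sum_{s'\in\mathcal P:\,|s'-s|_\infty<1}n_{s'}\Big)^{-1/2}.$$

The weights satisfy

$$\sum_{s\in\mathcal P\cap(z+Q)}n_sw_s^2\le1.\tag{A.1}$$

Hence $\|Ah\|^2\le KM^2\sum_z\sup_{z+Q}|h|^2$. For $h$ with spectrum in a fixed compact set, the right side is at most $C\|h\|^2$. On $\mathbb R^d$ this follows by writing $h$ as its convolution with a fixed Schwartz function.

Call an operator or closed subspace *stationary* if it depends measurably on the design and is translated along with it. For a positive stationary operator $B$, put $\operatorname{Tr}B=\mathbb E\operatorname{tr}(\mathbf 1_0B\mathbf 1_0)$. For a stationary subspace $H$ with orthogonal projection $P_H$, put $\operatorname{Dim}H=\operatorname{Tr}P_H$. A positive Fourier multiplier with symbol $S$ has trace $\int\operatorname{tr}S(\omega)\,d\omega$.

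**Lemma 1.** *If $B$ is a bounded stationary operator and $H$ a stationary subspace, then $\operatorname{Dim}\overline{BH}\le\operatorname{Dim}H$.*

*Proof.* Let $V$ be the partial isometry in the polar decomposition of $BP_H$. It is stationary, $VV^*$ projects onto $\overline{BH}$, and $V^*V\le P_H$. By stationarity,

$$\operatorname{Tr}V^*V=\sum_z\mathbb E\|\mathbf 1_zV\mathbf 1_0\|_{\rm HS}^2=\sum_z\mathbb E\|\mathbf 1_0V\mathbf 1_{-z}\|_{\rm HS}^2=\operatorname{Tr}VV^*.\qquad\square$$

**Proof of Theorem 1.** *The noise term.* Let $\sigma>0$. Let $\mathrm{err}_k$ be the infimum of (3.1), and let $h$ be a scalar function with $\hat h=0$ where $f_k=0$. For any weights,

$$h(0)=\int\Big(1-\sum a_{sj}\phi_k(T_{sj})e^{i\omega\cdot s}\Big)\hat h\,d\omega+\sum a_{sj}\phi_k(T_{sj})h(s).$$

The Cauchy–Schwarz inequality gives

$$\mathrm{err}_k\ge\frac{|h(0)|^2}{\int|\hat h|^2/f_k\,d\omega+\sigma^{-2}M^2\sum_sn_s|h(s)|^2}.\tag{A.2}$$

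Take $\hat h=\min(f_k,\sigma^2)$. Then $\int|\hat h|^2/f_k$ and $\sigma^{-2}\|h\|^2$ are both at most $h(0)=\int\hat h$. Stationarity gives $\mathbb E\sum_sn_s|h(s)|^2=\mathbb En\,\|h\|^2$. By Jensen's inequality, $\mathbb E(\mathrm{err}_k)\ge h(0)/(1+M^2\mathbb En)$. Now sum over $k$.

*The out-of-band term.* Expression (3.1) increases with $\sigma$ and with each $f_k$. Also, $\mathcal A_1$ is continuous in the $f_k$ for the $L^1$ norm. We may therefore assume that $\sigma=0$ and that the $f_k$ are bounded with compact support.

Let $J$ be the multiplier with symbol $\operatorname{diag}(\sqrt{f_k})$. The functionals $g\mapsto(Jg)_k(x)$ on $\mathcal H$ have the same Gram matrix as the variables $\xi_k(x)$. Under this correspondence, the data span the closed range of $(AJ)^*$. Let $P$ project onto that range. Averaging the prediction error over $x\in Q$ gives

$$\mathrm{Err}=\operatorname{Tr}J(\mathrm{Id}-P)J.$$

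The operator $\mathbb EP$ commutes with translations. It is thus a multiplier, with a symbol $p(\omega)$ between $0$ and the identity. Therefore

$$\mathrm{Err}=\sum_k\int f_k(1-p_{kk})\,d\omega.\tag{A.3}$$

Let $\Pi_I$ project onto the coordinates in $I$. The range of $AJ\Pi_I$ lies in $\mathcal D_I=\bigoplus_s\Phi_s\mathbb C^I$, and $\operatorname{Dim}\mathcal D_I\le\kappa(|I|)$. The positive contraction $\Pi_IP\Pi_I$ has range in the closure of $(AJ\Pi_I)^*\mathcal D_I$. Lemma 1 now gives

$$\sum_{k\in I}\int p_{kk}\,d\omega=\operatorname{Tr}\Pi_IP\Pi_I\le\kappa(|I|).$$

So $b_k=\int p_{kk}$ is feasible. Let $\Omega_k$ be a set of volume $b_k$ on which $f_k$ is largest. Since $0\le p_{kk}\le1$, (A.3) is at least $\mathcal A(\Omega)\ge\mathcal A_1$. $\square$

## B A Pointwise Sampling Inequality

In this appendix the design is independent and (G) holds. Our aim is the following bound.

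**Proposition 2.** *Let $\Omega$ be admissible, and let $U$ be the smallest number such that $|h(0)|\le U\|Ah\|$ for all $h\in\mathcal B(\Omega)$. Then*

$$\mathbb P(U>u)\le C\exp\{-c(\log u)^d\},\qquad u\ge1.$$

We first need a qualitative statement.

**Lemma 2.** *If $\Omega$ is admissible, then almost surely $A$ is injective on $\mathcal B(\Omega)$.*

*Proof.* Choose $\delta$ with $\Omega^\delta$ admissible. For integers $r>1/\delta$, let

$$\mathcal M_r=\{h\in\mathcal B(\Omega^{\delta-1/r}):\ \Phi_sh(s)=0\text{ at all sites with }|s|>r\}.$$

These closed subspaces increase with $r$, and their projections are measurable. Their union $\mathcal M$ contains the kernel of $A$ on $\mathcal B(\Omega)$. It is unchanged when the design is altered on a bounded set.

Put $W(x)=\{h(x):h\in\mathcal M\}\subset\mathbb C^K$. By Kolmogorov's zero–one law, $W(x)$ almost surely equals a nonrandom subspace $W$. By stationarity, $W$ does not depend on $x$. Using a countable dense set of $x$ and continuity, almost surely every $h\in\mathcal M$ takes values in $W$.

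Also, almost surely $W(s)=W$ at every site. For Poisson sites this follows from the Mecke formula, because adding a site at $x$ does not change $W(x)$.

It suffices to prove $W=\{0\}$. Suppose instead that $j=\dim W\ge1$. Given a site $s$ and $v\in W$, choose $h\in\mathcal M$ with $h(s)=v$. Let $F$ be the finite set of sites $y\ne s$ with $\Phi_yh(y)\ne0$, and put

$$q(x)=\prod_{y\in F}\frac{\sin\{\eta\,(x-y)\cdot(s-y)\}}{\sin\{\eta\,|s-y|^2\}}.$$

For small $\eta>0$, the function $qh$ lies in $H=\mathcal B(\Omega^\delta)\cap L^2(\mathbb S;W)$. Its image under $A$ is $w_s\Phi_sv$ at $s$ and zero elsewhere. Hence $\overline{AH}\supset\bigoplus_s\Phi_sW$.

By (G), a new observation time almost surely gives a row that does not annihilate a given nonzero vector. Induction on the rows shows that $\dim\Phi_sW=\min(n_s,j)$ almost surely. So $\operatorname{Dim}H\ge\kappa(j)$ by Lemma 1.

On the other hand, choose a set $I$ of $j$ coordinates such that projection onto them is injective on $W$. Let $I(\omega)=\{k:\omega\in\Omega_k^\delta\}$. That projection maps $W\cap\mathbb C^{I(\omega)}$ into $\mathbb C^{I\cap I(\omega)}$, so

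$$\operatorname{Dim}H=\int\dim\big(W\cap\mathbb C^{I(\omega)}\big)\,d\omega\le\sum_{k\in I}|\Omega_k^\delta|<\kappa(j).$$

This is a contradiction. $\square$

The next lemma is deterministic. Say that $h$ has a *$\beta$-peak* at $x\in\mathbb S$ if $h(x)\ne0$ and

$$|h(x+y)|\le|h(x)|(1+|y|)^\beta\qquad\text{for all }y\in\mathbb S.$$

**Lemma 3.** *Let $\Omega$ and $\Omega^\delta$ be admissible, with $0<\delta\le1$. There are $C_0>0$ and a positive integer $\Lambda$, depending only on $\Omega$ and $\delta$, with the following property. For each $\beta>0$ there is $N_0$ such that, if $N\ge N_0$ and $h\in\mathcal B(\Omega)$ has a $\beta$-peak at $x$, then $\mathcal B(\Omega^\delta)$ has a subspace $\mathcal G$ of dimension $(N+1)^d$ on which*

$$\big\|g\,1_{\{|\cdot-x|_\infty>\Lambda N\}}\big\|\le\tfrac12\|g\|,\qquad\|Ag\|\le e^{C_0N}\frac{\|Ah\|}{|h(x)|}\,\|g\|.\tag{B.1}$$

*Proof.* We may take $x=0$ and $|h(0)|=1$. Extend $h$ to an entire function by $h_k(z)=\int_{\Omega_k}e^{i\omega\cdot z}\hat h_k\,d\omega$.

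Let $p$ be a polynomial of degree at most $N$ in each of $d$ variables. Write $\|p\|_1$ for the sum of the absolute values of its coefficients. With $\operatorname{sinc}y=\sin y/y$, put

$$q_p(y)=p(y/N)\prod_{i=1}^d\operatorname{sinc}\Big(\frac{\delta y_i}{3N}\Big)^{3N}.$$

This function has spectrum in $[-\delta,\delta]^d$. For real $t$ we have $|\operatorname{sinc}(\delta t/3)|\le6/\{\delta(1+|t|)\}$. Hence, for real $y$,

$$|q_p(y)|\le e^{C_1N}\|p\|_1\prod_i(1+|y_i|/N)^{-2N},\qquad C_1=3d\log(6/\delta).\tag{B.2}$$

Let $\mathcal G$ consist of the functions $g=q_ph$. These lie in $\mathcal B(\Omega^\delta)$. In the lattice case $\Omega_k^\delta$ does not wrap, so the norms of $g$ on $\mathbb Z^d$ and on $\mathbb R^d$ agree. In both cases, if all $\Omega_k^\delta\subset[-a,a]^d$, the Fourier representation gives

$$|g_k(z)|\le|\Omega_k^\delta|^{1/2}\,e^{a\sum_i|z_i|}\,\|g\|,\qquad z\in\mathbb C^d.\tag{B.3}$$

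Choose $k$ with $|h_k(0)|\ge K^{-1/2}$, and average $\log|g_k|$ over the torus $|z_1|=\dots=|z_d|=N$.

- The factor $h_k\prod\operatorname{sinc}^{3N}$ is entire. By subharmonicity in each variable, it contributes at least its logarithm at the origin, which is $\log|h_k(0)|$.
- Mahler's (1962) inequality states that the mean of $\log|p|$ over the unit torus is at least $\log\|p\|_1-dN\log2$.

So $|g_k(z)|\ge K^{-1/2}2^{-dN}\|p\|_1$ at some point of the torus. By (B.3),

$$\|q_ph\|\ge e^{-C_2N}\|p\|_1,\tag{B.4}$$

where $C_2>0$ depends only on $\Omega$ and $\delta$. In particular, $\dim\mathcal G=(N+1)^d$.

Since $\|A(q_ph)\|\le\sup_{\mathbb S}|q_p|\cdot\|Ah\|$, the second bound in (B.1) follows from (B.2) and (B.4), with $C_0=C_1+C_2$.

For the first bound, consider

$$\int_{\mathbb S}(1+|y|)^{2\beta}\prod_i(1+|y_i|/N)^{-2N}\,dy.$$

This integral is nonincreasing in $N$ and finite for large $N$. It is therefore at most $e^{2N}$ for $N\ge N_0(\beta)$. When $|y|_\infty>\Lambda N$, we also have $\prod_i(1+|y_i|/N)^{-N}\le\Lambda^{-N}$. By (B.2), the peak condition and (B.4),

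$$\big\|g\,1_{\{|\cdot|_\infty>\Lambda N\}}\big\|\le e^{(C_1+1)N}\Lambda^{-N}\|p\|_1\le(e^{C_0+1}/\Lambda)^N\|g\|.$$

Take $\Lambda\ge2e^{C_0+1}$. $\square$

**Proof of Proposition 2.** Fix $\delta\le1$ with $\Omega^\delta$ admissible, and take $C_0$ and $\Lambda$ from Lemma 3.

*Step 1: most cubes are good.* For an integer $R\ge1$, let $A_{z,R}$ be the operator $A$ on $\mathcal B(\Omega^\delta)$, keeping only the observations in cells $z'$ with $|z'-z|_\infty\le R$. On $\mathcal B(\Omega^\delta)$ define

$$G_{z,R}=(\mathrm{Id}+R^2A_{z,R}^*A_{z,R})^{-1},\qquad G_R=(\mathrm{Id}+R^2A^*A)^{-1},$$

and extend both by zero on the orthogonal complement. Then $G_{z,R}\ge G_R$. Put

$$\tau_z=\operatorname{tr}(\mathbf 1_zG_{z,R}\mathbf 1_z),\qquad\text{so that}\quad 0\le\tau_z\le\sum_k|\Omega_k^\delta|.$$

As $R\to\infty$, the operators $G_{0,R}$ decrease, and their limit is at most $G_r$ for every fixed $r$. By Lemma 2 applied to $\Omega^\delta$, almost surely $G_r\to0$ strongly as $r\to\infty$. Dominated convergence, first in the trace and then in the expectation, gives $\mathbb E\tau_0\to0$. Fix $R$ with

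$$\mathbb E\tau_0\le\tfrac18(5\Lambda)^{-d}.$$

Let $Z(z,N)$ be the set of $z'\in\mathbb Z^d$ with $|z'-z|_\infty\le\Lambda N+1$. It has at most $(5\Lambda N)^d$ elements. Call $(z,N)$ *good* if

$$\sum_{z'\in Z(z,N)}\tau_{z'}\le N^d/4.$$

The mean of this sum is at most $N^d/8$. Each $\tau_z$ is bounded and depends only on cells within distance $R+1$ of $z$. Split the sum into residue classes modulo $2R+3$ in each coordinate. The terms within a class are independent, so Hoeffding's inequality gives

$$\mathbb P\{(z,N)\text{ is not good}\}\le C_3e^{-c_3N^d}.\tag{B.5}$$

None of $C_0$, $R$, $C_3$ and $c_3$ depends on $\beta$.

*Step 2: a peak in a good cube is seen by the sample.* Suppose $(z,N)$ is good, $N\ge N_0(\beta)$, and $h\in\mathcal B(\Omega)$ has a $\beta$-peak at $x\in z+Q$. We claim that

$$\|Ah\|\ge R^{-1}e^{-C_0N}|h(x)|.\tag{B.6}$$

If not, then $R\|Ag\|\le\|g\|$ on the space $\mathcal G$ of Lemma 3. For $v\in\mathcal H$,

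$$\langle v,G_Rv\rangle=\sup_{g\in\mathcal B(\Omega^\delta)\setminus\{0\}}\frac{|\langle v,g\rangle|^2}{\|g\|^2+R^2\|Ag\|^2}\ge\tfrac12\|P_{\mathcal G}v\|^2.$$

By (B.1), each unit vector of $\mathcal G$ has at least $3/4$ of its squared norm in the cells of $Z(z,N)$. Summing over an orthonormal basis of $\mathcal G$ gives

$$\sum_{z'\in Z(z,N)}\tau_{z'}\ge\tfrac12\sum_{z'\in Z(z,N)}\operatorname{tr}(\mathbf 1_{z'}P_{\mathcal G}\mathbf 1_{z'})\ge\tfrac38(N+1)^d.$$

This contradicts goodness and proves (B.6).

*Step 3: every function has a peak.* Put $\alpha=(d+1)/c_3$ and $\beta=C_0\alpha$. For an integer $L\ge N_0(\beta)$, let

$$N(z)=L+\lceil\alpha\log(1+|z|)\rceil.$$

Then $N(z)^d\ge L^d+\alpha\log(1+|z|)$. By (B.5), all pairs $(z,N(z))$ are good, except on an event of probability at most

$$C_3e^{-c_3L^d}\sum_z(1+|z|)^{-d-1}\le Ce^{-c_3L^d}.$$

Suppose they are all good, and take any nonzero $h\in\mathcal B(\Omega)$. Since $h$ is bounded and continuous, $|h(x)|(1+|x|)^{-\beta}$ attains its maximum at some $x$, say in the cell $z+Q$. This point is a $\beta$-peak, because $1+|x+y|\le(1+|x|)(1+|y|)$. By (B.6),

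$$\|Ah\|\ge R^{-1}e^{-C_0(L+1)}(1+|z|)^{-\beta}|h(x)|\ge c\,e^{-C_0L}(1+|x|)^{-\beta}|h(x)|\ge c\,e^{-C_0L}|h(0)|.$$

Thus $\mathbb P(U>c^{-1}e^{C_0L})\le Ce^{-c_3L^d}$ for all large $L$, which is the assertion. $\square$

## C Proofs of the Remaining Results

**Proof of Theorem 2.** Choose $\delta$ with $\Omega^\delta$ admissible. Let $U(x)$ be the best constant in $|h(x)|\le U(x)\|Ah\|$ on $\mathcal B(\Omega^\delta)$. Its law does not depend on $x$ and satisfies Proposition 2.

Fix $k$. By the Riesz representation theorem there is a unique $v(x)\in\mathcal D$ of least norm such that

$$h_k(x)=\sum_{s,j}v_{sj}(x)(Ah)_{sj}\qquad\text{for all }h\in\mathcal B(\Omega^\delta),\tag{C.1}$$

and $\|v(x)\|\le U(x)$. This vector is the limit of the ridge solutions as the ridge tends to zero. It is therefore jointly measurable in $x$ and the design, and it is translated along with them.

Let $\chi$ be a Schwartz function with $\chi(0)=1$ and spectrum in $[-\delta,\delta]^d$. Put

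$$a_{sj}(x)=v_{sj}(x)\,w_s\,\chi(s-x).$$

By (A.1) and the Cauchy–Schwarz inequality,

$$\sum_{s,j}|a_{sj}(x)|\le CU(x).\tag{C.2}$$

For $\omega\in\Omega_l$, apply (C.1) to the function whose only nonzero coordinate is $h_l(y)=\chi(y-x)e^{i\omega\cdot y}$. This gives

$$\sum_{s,j}a_{sj}(x)\phi_l(T_{sj})e^{i\omega\cdot s}=1_{\{l=k\}}e^{i\omega\cdot x},\qquad\omega\in\Omega_l.\tag{C.3}$$

Now write

$$\tilde\xi(x)=\sum_{s,j}a_{sj}(x)\{Y_{sj}-\mu(T_{sj})\}=\xi_k(x)+r(x)+\varepsilon(x),$$

where $\varepsilon(x)=\sum a_{sj}(x)\epsilon_{sj}$. By (C.3), the integrands in (3.1) vanish on the bands. By (C.2), off the bands they are at most $C\{1+U(x)\}^2f_l$. Thus, given the design,

$$\mathbb E\{|r(x)|^2\mid\text{design}\}\le C\{1+U(x)\}^2\mathcal A(\Omega),\qquad\mathbb E\{|\varepsilon(x)|^2\mid\text{design}\}\le C\sigma^2U(x)^2.\tag{C.4}$$

Summing over $k$ gives $\mathrm{err}\le C\{1+U(0)\}^2\{\sigma^2+\mathcal A(\Omega)\}$. Part (a) follows from Proposition 2.

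Let $d\ge2$. Proposition 2 then gives $\mathbb EU(0)^2<\infty$, which proves (b) when $\sigma=0$. For $\sigma>0$ we filter $\tilde\xi$ in space.

After averaging over the design, $r$ and $\varepsilon$ are second-order stationary fields. We have $\mathbb E|r(0)|^2\le C\mathcal A(\Omega)$ and

$$\big|\mathbb E\,\varepsilon(x)\overline{\varepsilon(y)}\big|\le\sigma^2\,\mathbb EU(0)^2\,\sup_{s\in\mathbb R^d}|\chi(s-x)\chi(s-y)|.$$

The supremum is an integrable function of $x-y$.

Let $\hat\psi$ be smooth and compactly supported on $\mathbb F$, with values in $[0,1]$. Almost surely $\int|\psi(-x)|\{1+U(x)\}\,dx<\infty$. Hence, given the design, $(\psi*\tilde\xi)(0)$ lies in the closed linear span of the centered data.

Filtering by $\psi$ does not increase the variance of the stationary field $r$. By Young's inequality, the filtered noise has variance at most $C\sigma^2\|\psi\|^2$. Therefore

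$$\mathbb E(\mathrm{err}_k)\le3\int(1-\hat\psi)^2f_k\,d\omega+C\mathcal A(\Omega)+C\sigma^2\int\hat\psi^2\,d\omega.$$

The set $\{f_k>\sigma^2\}$ has finite volume. Let $\hat\psi$ tend to its indicator, in $L^2$ and almost everywhere. The right side tends to a limit that is at most $C\int\min(f_k,\sigma^2)\,d\omega+C\mathcal A(\Omega)$. Summing over $k$ proves (b). $\square$

If there are further components as described in Section 4, predict their scores by zero, at a cost of at most $\tau$. By (C.2) and Minkowski's inequality, they add at most $CU(x)^2\tau$ to the first bound in (C.4). The rest of the proof is unchanged.

**Proof of Corollary 1.** The lower bound follows from Theorem 1. For the upper bound, among bands of a given volume, an ellipsoid $\{|D_k\omega|\le r\}$ minimizes the variance left outside.

Suppose $(b_k/\theta)_k$ is feasible. Round each $b_k$ up to a multiple of $(1-\theta)\kappa(1)/(2K)$. The rounded vector is strictly feasible, and only finitely many such vectors can occur. Apply Theorem 2(b) to the corresponding families of ellipsoids and take the largest constant. $\square$

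**Proof of Theorem 3.** The bands $\mathcal E_k(\theta r_*)$ are admissible, and they do not depend on $\nu$, $\sigma$ or the scale of the ranges. Their out-of-band variance is at most $\sum_k\lambda_k(1+\theta r_*)^{-\nu}$, since periodization only moves mass into a band. Theorem 2(b) gives the upper bound in (5.3).

For the lower bound, let $\Omega$ have feasible volumes, and let $I$ attain the minimum in (5.2). Then

$$\sum_{k\in I}|\Omega_k|\le\kappa(|I|)=\sum_{k\in I}|\mathcal E_k(r_*)|,$$

so $|\Omega_k|\le|\mathcal E_k(r_*)|$ for some $k$. Fix $\eta\in(0,1]$ such that, in the lattice case, none of the ellipses $\mathcal E_l((1+\eta)r_*)$ wraps. On $\mathcal E_k((1+\eta)r_*)$, the density $f_k$ is at least (5.1). The band $\Omega_k$ can remove from this ellipse no more of the mass of (5.1) than $\mathcal E_k(r_*)$ does. Hence

$$\mathcal A(\Omega)\ge\lambda_k\big[(1+r_*)^{-\nu}-\{1+(1+\eta)r_*\}^{-\nu}\big]\ge\lambda_k(1-e^{-\eta/6})(1+r_*)^{-\nu}.$$

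The last step uses $\nu r_*/(1+r_*)\ge1/3$ and $\log(1+t)\ge t/2$ on $[0,1]$. Theorem 1 completes the proof of (5.3).

PACE uses $n$ linear measurements of $K$ scores, so

$$\min_k\lambda_k\cdot\mathbb E(K-n)_+\le\mathrm{Err}_{\rm PACE}\le\sum_k\lambda_k.$$

By concavity, $\log(1+\theta r_*)\ge\theta\log(1+r_*)$. Take logarithms in (5.3), pass to the limit, and then let $\theta\uparrow1$ to obtain (5.4). $\square$

**Proof of Proposition 1.** For an integer $L$, consider the transform of Kaiser's window,

$$h_L(t)=\frac{\sin\big(\pi b\sqrt{t^2-L^2}\big)}{\sqrt{t^2-L^2}},\qquad H_L=h_L(0)=\frac{\sinh(\pi bL)}{L}.$$

The function $h_L$ is entire of exponential type $\pi b$ and square integrable on $\mathbb R$. By the Paley–Wiener theorem, its spectrum lies in $[-\pi b,\pi b]$. We have $|h_L|\le H_L$ on $[-L,L]$. Over the integers,

$$\sum_{|t|>L}h_L(t)^2\le\sum_{|t|>L}(|t|-L)^{-2}<4.$$

Let $L$ be large and put $h(x)=\prod_i\{h_L(x_i)/H_L\}$. Then $h(0)=1$, and

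$$\|h\|^2\le(2L+5)^d,\qquad\sum_{|x|_\infty>L}h(x)^2\le4d(2L+5)^{d-1}H_L^{-2}.$$

With probability $(1-p)^{(2L+1)^d}$ there are no observations in $[-L,L]^d$. On this event, for the cubic band and $\sigma\ge1/H_L$, (A.2) gives $\mathrm{err}\ge cL^{-d}$.

For (a), take the least $L$ with $H_L\ge1/\sigma$, so that $L\sim\log(1/\sigma)/(\pi b)$. Then $\mathrm{Err}\ge cL^{-1}(1-p)^{2L+1}=\sigma^{2\gamma+o(1)}$.

In (b), different rows of the lattice are uncorrelated, so the error equals that in (a).

For (c), take $\sigma=1/H_L$, with $L$ a sufficiently large multiple of $\log u$. $\square$
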